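# FILTERED TRACE ESTIMATORS ARE NEARLY OPTIMAL FOR EVERY CONTINUOUS FILTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvalue counts, log-determinants, and other sums $\operatorname{tr}f(A)$ are commonly estimated by replacing $f$ with a polynomial and averaging over random vectors. This paper shows that, in the worst case, no other use of matrix-vector products is substantially better. Let $f$ be any continuous function on $[-1,1]$, and let $E_j$ be its best uniform approximation error in degree $j$. Consider adaptive randomized algorithms that make $t\le cn/\log n$ products with a real symmetric $n\times n$ matrix, of which they know only that $\|A\|_2\le1$. We prove that the smallest worst-case root mean square error is
$$
nE_t+\sqrt{n/t}\,\max_{0\le j<n}\sqrt{j+1}\,E_j,
$$
up to constant factors and polylogarithmic changes in $t$. A multilevel filtered estimator attains this rate. The lower bounds come from random unitary matrices for which the likelihood of any adaptive computation has an exact formula. Applications to smoothed eigenvalue counts and log-determinants are given.

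**Key words.** polynomial filtering, stochastic trace estimation, eigenvalue counts, log-determinant, matrix-vector complexity

**AMS subject classifications.** 65F60, 65C05, 68Q17, 15B52

## 1. Introduction.

Many computations with a large symmetric matrix $A$ require a sum $\operatorname{tr}f(A)$ rather than the individual eigenvalues. When $f$ is a filter, equal to one on part of the spectrum and falling smoothly to zero outside it, this sum is a smoothed count of eigenvalues. Saad [15, section 3.4] estimates it by constructing a polynomial $p$ close to $f$ and averaging $(v,p(A)v)$ over random vectors $v$, following Hutchinson [11]. The same approach is now standard for eigenvalue counts [7] and for log-determinants and related sums [5, 18].

The cost of such an estimator is the degree of $p$ multiplied by the number of samples. A sharp filter makes the first factor large, and a demand for accuracy makes the second one large. For this reason [15] recommends the method only for rough estimates. It is not evident that the two costs must multiply. An algorithm could combine vectors from different samples, deflate what it has learned, or form nonlinear statistics of everything it has computed.

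Earlier lower bounds address the two factors separately. The sampling cost of estimating $\operatorname{tr}A$ is studied in [13, 19]. For general $f$, the closest work is that of Dereziński, Epperly, and Meyer [6, Theorem 2.4]. They show that if $f$ cannot be approximated by polynomials of degree $d$, then order $d$ products are needed for sufficiently large matrices. Their theorem allows a prescribed set for the spectrum, but it does not account for the number of samples. The general reductions for adaptive algorithms in [4, 14] require the number of products to be small relative to the dimension. Wishart matrices give bounds proportional to the dimension for particular problems, such as the smallest eigenvalue and the trace of the inverse [2, 4].

This paper determines the cost, up to logarithmic factors and a constant factor in the accuracy, for every continuous $f$ on $[-1,1]$, every dimension, and every accuracy. The error is absolute, and the worst case is taken over all symmetric matrices with spectrum in $[-1,1]$. The answer involves only the errors of best polynomial approximation to $f$.

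In particular, the two costs do multiply. For a filter of fixed shape with an interior transition of width $\delta\ge1/n$, an error $\Delta$ requires at least a constant times $\min\{n,n/(\delta\Delta^2)\}$ products. For log-determinants with condition number bound $2\le\kappa\le n^2$, it requires at least a constant times $\min\{n,n\sqrt\kappa/\Delta^2\}$.

The upper bound uses the multilevel idea of Hallman and Troester [9], and is included in section 2 for completeness. The contribution is the pair of lower bounds in section 3. Their main device is a random matrix whose distribution is tuned to the budget of the algorithm. When the budget has been spent, the unexplored part of the matrix can be integrated out exactly. Section 4 discusses applications.

## 2. Filtered trace estimators.

Throughout, $f$ is a real continuous function on $[-1,1]$ and $n\ge2$. The letters $c,C$ denote positive absolute constants whose values may change. Logarithms are natural.

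**2.1. The problem and the main result.** An *algorithm with $t$ products* chooses vectors $v_1,\dots,v_t\in\mathbb R^n$, receives each $Av_i$ exactly, and returns a number $\hat\tau$. Each choice, and the output, may be any measurable function of a random seed and the previous answers. There is no limit on arithmetic or storage. Define
$$
\operatorname{err}(t)=\inf_{\text{algorithms}}\ \sup_{A=A^T,\ \|A\|_2\le1}
\left(\mathbb E\,|\hat\tau-\operatorname{tr}f(A)|^2\right)^{1/2}.
$$
Since $n$ products determine $A$, we have $\operatorname{err}(n)=0$.

Let $p_j$ be the best uniform approximation to $f$ of degree at most $j$, and let $E_j=\|f-p_j\|_\infty$. We use three summaries of this sequence:
$$
H=\max_{0\le j<n}\sqrt{j+1}\,E_j,\qquad
S=\Big(\sum_{j=0}^{n-1}E_j^2\Big)^{1/2},\qquad
J_t=\sum_{j=0}^{t}\frac{E_j}{\sqrt{j+1}}.
$$
For $t<n$ they satisfy
$$
S\le H\sqrt{1+\log n},\qquad J_t\le H\,(1+\log(t+1)).
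\tag{1}
$$

**Theorem 2.1.** *For every continuous $f$, every $n\ge2$, and every integer $1\le t\le cn/\log n$,*
$$
c\left(nE_{2qt}+\sqrt{\frac nt}\,H\right)
\le\operatorname{err}(t)\le
nE_{\lfloor t/4\rfloor}+C\log(2t)\sqrt{\frac nt}\,H,
\tag{2}
$$
*where $q=\lceil4\log n\rceil$. If $0<\eta<1$, $n\ge n_0(\eta)$, and $t\le n^{1-\eta}$, one may instead take $q=\lceil8/\eta\rceil$.*

We call the first term on each side the *degree term* and the second the *sampling term*. The constants do not depend on $f$, so the filter may sharpen as $n$ grows.

**2.2. A multilevel filtered estimator.** High-degree corrections to a filter are expensive but small, so they need few samples. For $t\ge4$, choose $L$ with $2^L\le t/2<2^{L+1}$. Put $d_0=0$ and, for $1\le\ell\le L$,
$$
d_\ell=2^\ell,\qquad c_\ell=2^{\ell-1},\qquad
e_\ell=E_{d_{\ell-1}},\qquad Z=\sum_{\ell=1}^L\sqrt{c_\ell}\,e_\ell.
$$

**Algorithm 2.1.** *Multilevel filtered estimator.*

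1. Set $\hat\tau:=np_0$.
2. For each $\ell=1,\dots,L$ with $e_\ell>0$, draw $N_\ell=\lceil te_\ell/(2Z\sqrt{c_\ell})\rceil$ new independent standard Gaussian vectors.
3. For each such $\ell$, add to $\hat\tau$ the average of $(v,[p_{d_\ell}-p_{d_{\ell-1}}](A)v)$ over its $N_\ell$ vectors.

**Proposition 2.2.** *For every $t\ge1$,*
$$
\operatorname{err}(t)\le nE_{\lfloor t/4\rfloor}+8\sqrt{n/t}\,J_t.
$$

*Proof.* For $t<4$, return $np_0$. Otherwise use Algorithm 2.1. A quadratic form of degree $d_\ell$ is determined by $v,Av,\dots,A^{c_\ell}v$. The total cost is therefore at most $t/2+\sum c_\ell\le t$.

The bias is at most $nE_{2^L}\le nE_{\lfloor t/4\rfloor}$. The polynomial at level $\ell$ is bounded by $2e_\ell$, so one sample has variance at most $8ne_\ell^2$. The total variance is at most $\sum 8ne_\ell^2/N_\ell\le16nZ^2/t$.

Finally, $\sqrt{c_1}e_1=E_0$, and for $\ell\ge2$ monotonicity gives
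$$
\sqrt{c_\ell}\,e_\ell\le2\sum_{2^{\ell-2}\le j<2^{\ell-1}}\frac{E_j}{\sqrt{j+1}}.
$$
Hence $Z\le2J_t$. ∎

## 3. Lower bounds.

Integrals over the unit circle are taken with respect to normalized arc length. Total variation distance means one half of the $L^1$ distance.

**3.1. Passage to unitary matrices.** Put $F(e^{i\theta})=f(\cos\theta)$. Since $F$ is even in $\theta$, its distance from the trigonometric polynomials of degree at most $j$ is $E_j$.

Let $U$ be a complex unitary matrix of order $N=\lfloor n/2\rfloor$. Regard $(U+U^*)/2$ as a real symmetric matrix of order $2N$, and append a zero row and column if $n$ is odd. The resulting matrix $A$ has norm at most one, and
$$
\operatorname{tr}f(A)=2\operatorname{tr}F(U)+(n-2N)f(0).
$$
A product with $A$ requires one product with $U$ and one with $U^*$. We call a product of either kind a *query*. Thus an algorithm with $t$ products and error $\Delta$ gives an algorithm for $\operatorname{tr}F(U)$ with $k=2t$ queries and error $\Delta/2$.

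We now consider any algorithm that makes $k<N$ queries to a unitary matrix of any order $N$. At each stage it knows $U$ on a subspace $\mathcal V$. By subtracting known components, we may assume that each query to $U$ is a unit vector orthogonal to $\mathcal V$, and that each query to $U^*$ is a unit vector orthogonal to $U\mathcal V$. A query whose answer is already known is replaced by a new one.

After $k$ queries the algorithm holds two $N\times k$ matrices $V$ and $W=UV$ with orthonormal columns. Its *transcript* consists of these matrices and its seed. Set
$$
m=N-k,
$$
and choose orthonormal completions $V_\perp,W_\perp$ as measurable functions of the transcript.

Suppose that $U$ is Haar distributed. Conditional on the transcript,
$$
U=WV^*+W_\perp U'V_\perp^*,
\qquad U'\text{ Haar distributed of order }m.
\tag{3}
$$
This standard fact follows by induction. Conditioning a Haar matrix, or its adjoint, on the image of one fixed unit vector leaves a Haar map between the two orthogonal complements.

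If instead $U$ has density $\rho$ with respect to Haar measure, its transcript has density
$$
\mathbb E[\rho(U)\mid\text{transcript}]
\tag{4}
$$
with respect to the transcript of a Haar matrix. Here the expectation is under Haar measure. We call (4) the *likelihood*.

**3.2. Two exact likelihoods.** We need three classical integrals. The second is Hua's formula for the Poisson kernel of the matrix ball [10]; see [8] for related negative moments.

**Lemma 3.1.** *Let $U'$ be Haar distributed of order $m$, and let $u$ be uniform on the unit sphere of $\mathbb C^m$. If $|w|<1$, $\|\Theta\|_2<1$, and $1\le a\le m$ is an integer, then*
$$
\begin{aligned}
\mathbb E|\det(U'-wI)|^{-2a}&=(1-|w|^2)^{-a^2},\\
\mathbb E|\det(U'-\Theta)|^{-2m}&=\det(I-\Theta^*\Theta)^{-m},\\
\mathbb E|\det(U'-\Theta)|^{-2}&=\mathbb E_u(1-\|\Theta u\|^2)^{-1}.
\end{aligned}
$$

*Proof.* The Cauchy identity for Schur functions is $\det(I-M)^{-a}=\sum_\lambda s_\lambda(I_a)s_\lambda(M)$, summed over partitions with at most $a$ parts. Apply it to $M=U'^*\Theta$. Schur orthogonality gives
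$$
\mathbb E|\det(U'-\Theta)|^{-2a}
=\sum_\lambda s_\lambda(I_a)^2\,\frac{s_\lambda(\Theta^*\Theta)}{s_\lambda(I_m)}.
$$
The first two formulas follow by using the Cauchy identity again. The third follows from
$$
\mathbb E_u\|Mu\|^{2j}=\frac{s_{(j)}(M^*M)}{s_{(j)}(I_m)},
\tag{5}
$$
which holds because $\mathbb E(uu^*)^{\otimes j}$ is the normalized projector onto symmetric tensors. ∎

It follows that, for $1\le a\le N$ and $|w|<1$,
$$
\rho_{a,w}(U)=(1-|w|^2)^{a^2}|\det(U-wI)|^{-2a}
$$
is a probability density on the unitary matrices of order $N$.

To find its likelihood, partition the known unitary matrix
$$
O=[W,W_\perp]^*[V,V_\perp]=\begin{pmatrix}B&X\\Y&D\end{pmatrix},
\qquad B=W^*V,
$$
and define
$$
\begin{aligned}
\chi(w)&=\det(I-wB),& R(w)&=w(I-wB)^{-1}X,\\
\Theta(w)&=wD+wYR(w),& G(w)&=(W-wV)^*(W-wV).
\end{aligned}
$$
The function $\Theta$ is a characteristic function of the kind used in the theory of contractions [17]. Note that
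$$
G(w)=(1+|w|^2)I-wB-\bar wB^*\succeq(1-|w|)^2I.
\tag{6}
$$

**Proposition 3.2.** *For every adaptive algorithm with $k<N$ queries, the following hold.*

*(a) The likelihood of $\rho_{m,w}$, where $m=N-k$, is*
$$
L_w=\det G(w)^{-m}.
$$

*(b) The likelihood of $\rho_{1,w}$ is $\mathbb E_u[1/T(w)]$, where $u$ is uniform on the unit sphere of $\mathbb C^m$ and*
$$
T(w)=|\chi(w)|^2\left(1+\|R(w)u\|^2\right).
$$
*For fixed $0\le r<1$, the function $\theta\mapsto T(re^{i\theta})$ is a trigonometric polynomial of degree at most $k$.*

*Proof.* By (3),
$$
[W,W_\perp]^*(U-wI)[V,V_\perp]=\operatorname{diag}(I,U')-wO.
$$
Taking a Schur complement gives
$$
|\det(U-wI)|=|\chi(w)|\,|\det(U'-\Theta(w))|.
\tag{7}
$$
For every $u\in\mathbb C^m$, the definitions imply
$$
wO\binom{Ru}{u}=\binom{Ru}{\Theta u}.
$$
Since $O$ is unitary, comparison of norms yields
$$
I-\Theta^*\Theta=(1-|w|^2)(I+R^*R).
\tag{8}
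$$
In particular, $\|\Theta\|_2<1$. Also, $BB^*+XX^*=I$ implies
$$
(I-wB)(I+RR^*)(I-wB)^*=G(w).
$$
Therefore
$$
\det(I-\Theta^*\Theta)=(1-|w|^2)^m|\chi(w)|^{-2}\det G(w).
$$
Insert (7) into (4). The second integral of Lemma 3.1 and the last display give (a). The third integral and (8) give the formula in (b). Finally, $\chi$ and $\chi R=w\operatorname{adj}(I-wB)X$ are polynomials of degree at most $k$. ∎

The cancellation in (a) occurs because the exponent of the density equals the dimension left unexplored by the algorithm.

**3.3. The sampling term.** In this subsection $\mathbb E_w$ denotes expectation when $U$ has density $\rho_{m,w}$. We first bound the information that a transcript contains about $w$.

**Proposition 3.3.** *For every adaptive algorithm with $k<N$ queries,*
$$
\mathbb E_w\operatorname{tr}G(w)^{-1}=\frac{k}{1-|w|^2},
\qquad
\mathbb E_w|\partial_w\log L_w|^2\le\frac{mk}{1-|w|^2}.
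\tag{9}
$$
*Consequently, if a piecewise smooth path $\gamma$ in the open disk joins $w$ to $w'$, the total variation distance between the two transcript distributions is at most*
$$
\sqrt{mk}\,\ell(\gamma),\qquad
\ell(\gamma)=\int_\gamma\frac{|dz|}{\sqrt{1-|z|^2}}.
\tag{10}
$$

*Proof.* Under Haar measure, $\mathbb E L_w=1$ for all $w$. By (6), derivatives of $L_w$ are bounded on compact subsets of the disk, uniformly over transcripts. We may therefore differentiate this identity.

Write $w=re^{i\theta}$. Equation (6) gives $r\partial_rG=G-(1-r^2)I$. Thus
$$
0=\mathbb E_w[r\partial_r\log L_w]
=-m\left(k-(1-r^2)\,\mathbb E_w\operatorname{tr}G^{-1}\right),
$$
which is the first assertion.

Next apply $\partial_w\partial_{\bar w}$ to $\mathbb EL_w=1$. With $M=\partial_wG=\bar wI-B$, this gives
$$
\begin{aligned}
\mathbb E_w|\partial_w\log L_w|^2
&=m\,\mathbb E_w\,\partial_w\partial_{\bar w}\log\det G\\
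&=m\,\mathbb E_w\left[\operatorname{tr}G^{-1}-\operatorname{tr}(G^{-1}MG^{-1}M^*)\right].
\end{aligned}
$$
The last trace is nonnegative, so (9) follows.

Along a path, $|d\sqrt{L_z}|\le\sqrt{L_z}\,|\partial_z\log L_z|\,|dz|$. By (9) and Minkowski's inequality,
$$
\|\sqrt{L_w}-\sqrt{L_{w'}}\|_{L^2}\le\sqrt{mk}\,\ell(\gamma).
$$
By Cauchy–Schwarz, the left side bounds the total variation distance. ∎

The trace, in contrast, depends strongly on $w$ and fluctuates little. Write $F(w)$ for the harmonic extension of $F$ to the disk.

**Lemma 3.4.** *If $N\le n$, then*
$$
\mathbb E_w\operatorname{tr}F(U)=kF(0)+mF(w),
\qquad
\operatorname{Var}_w\operatorname{tr}F(U)\le16S^2.
$$

*Proof.* By Weyl's integration formula, the eigenvalue density is proportional to
$$
\prod_{i<j}|z_i-z_j|^2\prod_i|1-\bar wz_i|^{-2m}.
$$
The eigenvalues therefore form a determinantal process. Its kernel $K$ is that of the orthogonal projector onto $\{p(z)/(1-\bar wz)^m:\deg p<N\}$.

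Put $b(z)=(z-w)/(1-\bar wz)$. This space has the orthonormal basis
$$
z^j\quad(0\le j<k),\qquad
z^kb(z)^j\frac{\sqrt{1-|w|^2}}{1-\bar wz}\quad(0\le j<m).
$$
Summing two geometric series gives
$$
K(z,\zeta)=\frac{1-(z\bar\zeta)^k\big(b(z)\overline{b(\zeta)}\big)^m}{1-z\bar\zeta},
\qquad
K(z,z)=k+m\frac{1-|w|^2}{|z-w|^2}.
$$
For a real function $g$, the standard formulas for a projection process [16] are
$$
\mathbb E_w\operatorname{tr}g(U)=\int g(z)K(z,z),\qquad
\operatorname{Var}_w\operatorname{tr}g(U)=\frac12\iint(g(z)-g(\zeta))^2|K(z,\zeta)|^2.
$$
The first gives the asserted mean. The variance is at most $\int g^2K(z,z)\le N\|g\|_\infty^2$. Since $|K(z,\zeta)|\le2/|z-\zeta|$, it is also at most
$$
2\iint\frac{(g(z)-g(\zeta))^2}{|z-\zeta|^2}=2\sum_j|j|\,|\hat g_j|^2.
$$

Let $P(e^{i\theta})=p_{n-1}(\cos\theta)$. Then
$$
\sum_j|j|\,|\hat P_j|^2
=\sum_{i=0}^{n-2}\sum_{|j|>i}|\hat P_j|^2
\le\sum_{i=0}^{n-2}\|p_{n-1}-p_i\|_\infty^2\le4S^2.
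$$
Use the second variance bound for $P$ and the first for $F-P$. The standard deviation of $\operatorname{tr}F(U)$ is at most $\sqrt8S+\sqrt NE_{n-1}\le4S$. ∎

**Theorem 3.5.** *For $1\le t\le n/8$,*
$$
\operatorname{err}(t)\ge c\sqrt{n/t}\,H-8S.
$$

*Proof.* Take an algorithm with error $\Delta$, and pass to the unitary problem with $N=\lfloor n/2\rfloor$ and $k=2t$. Then $m\ge n/8$. Let $\hat\tau$ be the resulting estimate of $\operatorname{tr}F(U)$, and put
$$
\mu(w)=kF(0)+mF(w),\qquad s=\Delta/2+4S.
$$
Lemma 3.4 gives $\mathbb E_w(\hat\tau-\mu(w))^2\le s^2$ for every $w$.

Suppose the transcript distributions at $w,w'$ are at distance at most $1/2$. Then $\min(L_w,L_{w'})$ has integral at least $1/2$. Integrating
$$
(\hat\tau-\mu(w))^2+(\hat\tau-\mu(w'))^2\ge\tfrac12(\mu(w)-\mu(w'))^2
$$
against this minimum gives $|\mu(w)-\mu(w')|\le3s$. For general $w,w'$, cut a connecting path into pieces on which (10) is at most $1/2$. We obtain
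$$
m|F(w)-F(w')|\le3s\left(1+2\sqrt{mk}\,\ell(\gamma)\right).
\tag{11}
$$
By continuity, (11) also holds when the endpoints lie on the circle.

Two boundary points at angular distance $\delta\le1$ can be joined by moving radially to radius $1-\delta$, following that circle, and returning. Each radial part has $\ell\le2\sqrt\delta$, and the arc has $\ell\le\sqrt\delta$. For $\delta>1$, the path through the origin has $\ell=\pi\le5\sqrt\delta$. The modulus of continuity of $F$ in the angle therefore satisfies
$$
\omega_F(\delta)\le\frac{3s}{m}\left(1+10\sqrt{mk\delta}\right).
$$

Jackson's theorem [3] states that $E_j\le C\omega_F(\pi/(j+1))$. For $j<n$ we have $mk/(j+1)\ge1/4$, so
$$
\sqrt{j+1}\,E_j\le Cs\sqrt{k/m}\le Cs\sqrt{t/n}.
$$
Maximize over $j$ and substitute the value of $s$. ∎

**3.4. The degree term.** We next show that a transcript reveals almost nothing about the high Fourier coefficients of the distribution of one eigenvalue. The resulting error is small enough to be summed over a fixed fraction of all the eigenvalues.

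In the next lemma $U$ is Haar distributed, $u$ is independent of the transcript, and $L^p$ norms refer to both sources of randomness. The proof uses an adaptive version of the product decomposition of characteristic polynomials in [1].

**Lemma 3.6.** *Let $p\ge2$ be an integer, and suppose $k\ge1$ and $32pk\le m$. For every $|w|<1$,*
$$
\|T(w)-1\|_{L^p}\le C\sqrt{pk/m},\qquad \|1/T(w)\|_{L^2}\le C.
$$

*Proof.* Let $\chi_j,\Theta_j$ be the functions of section 3.2 after $j$ queries, with $\chi_0=1$. Write the next columns of $V,W$ as $V_\perp v$ and $W_\perp y$. A Schur complement gives
$$
\chi_{j+1}(w)=\chi_j(w)(1-\zeta_j),\qquad \zeta_j=y^*\Theta_j(w)v.
$$
Conditional on the past, one of $v,y$ is fixed and the other is uniform on the unit sphere of $\mathbb C^{N-j}$. Hence $\zeta_j$ is rotationally invariant, $|\zeta_j|\le\|\Theta_j(w)\|_2<1$, and
$$
\mathbb E\big[|\zeta_j|^{2i}\mid\text{past}\big]\le i!/(m)_i,
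$$
where $(m)_i=m(m+1)\cdots(m+i-1)$.

For real $\lambda$ with $|\lambda|\le m/4$, the binomial series and Gauss's summation formula give
$$
\mathbb E\big[|1-\zeta_j|^{2\lambda}\mid\text{past}\big]
\le\sum_{i\ge0}\frac{(|\lambda|)_i^2}{i!\,(m)_i}
=\frac{\Gamma(m)\Gamma(m-2|\lambda|)}{\Gamma(m-|\lambda|)^2}
\le e^{4\lambda^2/m}.
$$
The last step uses $(\log\Gamma)''(x)\le1/(x-1)\le4/m$ for $x\ge m/2$. Thus $\xi=\log|\chi(w)|^2$ satisfies
$$
\mathbb E e^{\lambda\xi}\le e^{4\lambda^2k/m},\qquad|\lambda|\le m/4.
\tag{12}
$$
Since $T\ge e^\xi$, the choice $\lambda=-2$ proves the second assertion.

The choices $\lambda=\pm\sqrt{pm/k}$, with $|\xi|^{2p}\le(2p/|\lambda|)^{2p}e^{|\lambda\xi|}$, give $\|\xi\|_{L^{2p}}\le C\sqrt{pk/m}$. The choices $\lambda=\pm2p$ give $\|e^{|\xi|}\|_{L^{2p}}\le C$. From $|e^\xi-1|\le|\xi|e^{|\xi|}$ we conclude that
$$
\big\||\chi(w)|^2-1\big\|_{L^p}\le C\sqrt{pk/m}.
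\tag{13}
$$

It remains to bound $\|\chi Ru\|^2$. By (12) and continuity, $\|\chi(z)\|_{L^{2p}}\le C$ on the unit circle. Bernstein's inequality and the maximum principle hold for polynomials with values in a Banach space, as is seen by applying linear functionals. In particular, $\|\chi'(z)\|_{L^{2p}}\le Ck$ on the circle.

For $|z|=1$ with $\chi(z)\ne0$, the relation $XX^*=I-BB^*$ gives
$$
RR^*=(I-zB)^{-1}+(I-\bar zB^*)^{-1}-I.
$$
Taking traces and multiplying by $|\chi|^2$, we find
$$
\|\chi R\|_F^2=k|\chi|^2-2\operatorname{Re}(z\chi'\bar\chi).
$$
This identity extends to the whole circle by continuity. Its right side has $L^p$ norm at most $Ck$. By the maximum principle for the polynomial $\chi R$, the left side obeys the same bound inside the disk.

Finally, (5) implies $\mathbb E_u\|Mu\|^{2p}\le p!\,(\|M\|_F^2/m)^p$. Therefore $\|\chi Ru\|^2$ has $L^p$ norm at most $Cpk/m$. Together with (13), this proves the lemma. ∎

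For a continuous probability density $\psi$ on the circle, let $\mathcal P_\psi$ be the distribution of
$$
Q\operatorname{diag}(x,U_0)Q^*.
$$
Here $x$ has density $\psi$, the matrices $Q,U_0$ are Haar distributed of orders $N,N-1$, and all three are independent.

**Lemma 3.7.** *Let $q,k\ge1$ be integers. Suppose that the Fourier coefficients of $\psi_0$ and $\psi_1$ agree up to order $qk$. For any algorithm with $k$ queries, the output distributions under $\mathcal P_{\psi_0}$ and $\mathcal P_{\psi_1}$ are at total variation distance at most*
$$
(C_0qk/N)^{q/2},
$$
*where $C_0$ is an absolute constant.*

*Proof.* We may assume $C_0\ge128$ and $C_0qk<N$. Then $m\ge N/2$, and Lemma 3.6 applies with $p=2q$.

By Weyl's formula, $\mathcal P_\psi$ has density
$$
\sum_{i=1}^N\frac{\psi(z_i)}{\prod_{j\ne i}|z_i-z_j|^2}
$$
with respect to Haar measure, where the $z_i$ are the eigenvalues. The Poisson kernel is an approximate identity. Hence, whenever the eigenvalues are distinct, this density is the limit of $\int\psi(x)\rho_{1,rx}(U)$ as $r\uparrow1$. All these functions are probability densities, so Scheffé's lemma gives convergence in total variation.

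By Proposition 3.2(b), the distance between the transcript distributions is consequently at most
$$
\limsup_{r\uparrow1}\ \frac12\,\mathbb E\left|\int\frac{\psi_0(x)-\psi_1(x)}{T(rx)}\right|.
$$
Use the identity
$$
\frac1T=\sum_{j=0}^{q-1}(1-T)^j+\frac{(1-T)^q}{T}.
$$
The sum is a trigonometric polynomial of degree less than $qk$, so its integral against $\psi_0-\psi_1$ vanishes. By Cauchy–Schwarz and Lemma 3.6, the remaining contribution is at most
$$
\sup_{|w|<1}\|T(w)-1\|_{L^{2q}}^q\,\|1/T(w)\|_{L^2}\le(C_0qk/N)^{q/2}
$$
for a sufficiently large $C_0$. ∎

We combine this lemma with the duality between polynomial approximation and moment matching. The use of that duality for lower bounds is classical in statistics; see, e.g., [12].

**Theorem 3.8.** *There is an absolute constant $C_1$ such that, for all integers $q,t\ge1$,*
$$
\operatorname{err}(t)\ge\frac n3E_{2qt}-n^2\left(\frac{C_1qt}{n}\right)^{q/2}E_0.
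$$

*Proof.* We may assume $E_{2qt}>0$. Subtract a constant from $f$ so that $\|f\|_\infty=E_0$. Take an algorithm with error $\Delta$, and pass to the unitary problem with $N=\lfloor n/2\rfloor$ and $k=2t$. Clip its output to $[-NE_0,NE_0]$, which does not increase the error.

By the Hahn–Banach theorem, there is a real measure $\nu$ of norm one that annihilates the trigonometric polynomials of degree at most $qk$ and satisfies $\int F\,d\nu=E_{qk}$. Twice its positive part and twice its negative part are probability measures. Convolving them with a Poisson kernel gives continuous densities $\psi_0,\psi_1$ whose Fourier coefficients agree up to order $qk$. Moreover, $\int F(\psi_0-\psi_1)$ can be made arbitrarily close to $2E_{qk}$.

Put $M=\lceil N/2\rceil$. For $i=0,1$, consider
$$
U=Q\operatorname{diag}(x_1,\dots,x_M,U_0)Q^*,
$$
where the $x_j$ have density $\psi_i$, the matrices $Q,U_0$ are Haar distributed of orders $N,N-M$, and all are independent. The two expectations of $\operatorname{tr}F(U)$ differ by $M\int F(\psi_0-\psi_1)$.

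Change the densities of the $x_j$ one at a time. At step $j$, invariance of Haar measure allows us to write $U$, in distribution, as
$$
Q\operatorname{diag}(\Lambda,\widetilde U)Q^*.
$$
Here $\Lambda$ contains the other $M-1$ numbers $x_l$. The independent matrix $\widetilde U$ has distribution $\mathcal P_{\psi_0}$ or $\mathcal P_{\psi_1}$ and order $N-M+1\ge n/6$.

An algorithm with access to $\widetilde U$ can draw $Q,\Lambda$ itself and answer each query to $U$ with one query to $\widetilde U$. By Lemma 3.7, this step changes the output distribution by at most
$$
\varepsilon=(12C_0qt/n)^{q/2}.
$$

After all $M$ steps, the expected output has changed by at most $2NE_0M\varepsilon$. At each end it is within $\Delta/2$ of the expected trace. Therefore
$$
2ME_{qk}\le\Delta+2NME_0\varepsilon.
$$
Since $2M\ge n/3$ and $2NM\le n^2$, the theorem follows with $C_1=12C_0$. ∎

**3.5. Proof of Theorem 2.1.** The upper bound follows from Proposition 2.2 and (1). If $t\le cn/\log n$ with $c$ small enough, Theorem 3.5 and (1) give
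$$
\operatorname{err}(t)\ge c\sqrt{n/t}\,H\ge cE_0.
\tag{14}
$$
For $q=\lceil4\log n\rceil$, the same restriction ensures $C_1qt/n\le e^{-1}$. For $q=\lceil8/\eta\rceil$ and $t\le n^{1-\eta}$, we have $C_1qt/n\le n^{-\eta/2}$ once $n\ge n_0(\eta)$. In both cases $(C_1qt/n)^{q/2}\le n^{-2}$. Theorem 3.8 now gives
$$
\operatorname{err}(t)\ge\frac n3E_{2qt}-E_0.
$$
Combining this inequality with (14) proves (2). ∎

## 4. Applications and extensions.

Let $t(\Delta)$ be the least $t\ge1$ for which $\operatorname{err}(t)\le\Delta$.

**4.1. The cost of a prescribed accuracy.** Let $d(\varepsilon)$ be the least degree $j$ with $E_j\le\varepsilon$, and define
$$
t_*(\Delta)=\min\left\{n,\ 1+d(\Delta/n)+\frac{nH^2}{\Delta^2}\right\}.
$$

**Corollary 4.1.** *For every continuous $f$ on $[-1,1]$, every $n\ge2$, and every $\Delta>0$,*
$$
\frac{c\,t_*(C\Delta)}{\log n}\le t(\Delta)\le C\,t_*(\Delta/2)\log^2n.
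$$

*Proof.* The upper bound follows from Proposition 2.2, (1), and $\operatorname{err}(n)=0$. For the lower bound, put $t=t(\Delta)$. There is nothing to prove if $t>cn/\log n$. Otherwise (2) gives $d(C\Delta/n)\le2qt$ and $nH^2/(C\Delta)^2\le t$, with $q=\lceil4\log n\rceil$. ∎

**4.2. Smoothed eigenvalue counts.** The base filters of [15, section 2.5] pass from one to zero through a Hermite bridge. If the bridge has width $\delta$, its slope is at most $\Lambda/\delta$, where $\Lambda$ depends only on its two smoothness parameters.

**Corollary 4.2.** *Let $f:[-1,1]\to[0,1]$ have Lipschitz constant at most $\Lambda/\delta$, where $\delta\ge1/n$. Suppose it takes the values one and zero at two points of $[-1/2,1/2]$ that are a distance $\delta$ apart. For $1\le t\le cn/\Lambda$,*
$$
c\sqrt{\frac{n}{\delta t}}\le\operatorname{err}(t)
\le nE_{\lfloor t/4\rfloor}+C\sqrt{\frac{\Lambda n}{\delta t}}.
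$$

*Proof.* Suppose $E_j\le1/4$. Then $\|p_j\|_\infty\le5/4$, and $p_j$ changes by at least $1/2$ between the two points. Bernstein's inequality gives $|p_j'|\le3j/2$ on $[-1/2,1/2]$, so $j\ge1/(3\delta)$. Hence $E_j>1/4$ for $j=\lceil1/(3\delta)\rceil-1<n$, and $H\ge c/\sqrt\delta$.

Jackson's theorem gives $E_j\le\min\{1,C\Lambda/(\delta(j+1))\}$. Consequently $S$ and $J_t$ are at most $C\sqrt{\Lambda/\delta}$. Apply Theorem 3.5 and Proposition 2.2, noting that $\Lambda\ge1$. ∎

For a bridge of fixed shape, reducing the error to $\delta^{-1/2}$ thus already requires a number of products proportional to $n$.

The single-level estimator of [15], with a bounded polynomial of degree $d\le t$, has sampling error $O(\sqrt{nd/t})$ in addition to its bias. This exceeds the lower bound by a factor $O(\sqrt{d\delta})$. The multilevel estimator removes that factor when $\Lambda$ is fixed.

**4.3. Log-determinants.** Consider symmetric matrices whose spectrum is known to lie in $[1,\kappa]$, and let $t(\Delta)$ refer to the estimation of their log-determinant. Put
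$$
t_\kappa=\sqrt\kappa\left(\log\frac n\Delta+\frac{n}{\Delta^2}\right).
$$

**Corollary 4.3.** *Suppose $2\le\kappa\le n^2$. For every $\Delta>0$,*
$$
t(\Delta)\ge c\min\{n,\ n\sqrt\kappa/\Delta^2\}.
$$
*If $\Delta\le cn$, then also*
$$
\frac{c\min\{n,t_\kappa\}}{\log n}\le t(\Delta)\le C\min\{n,t_\kappa\}.
$$
*If in addition $t_\kappa\le n^{1-\eta}$ and $n\ge n_0(\eta)$, where $0<\eta<1$, then*
$$
c\eta\,t_\kappa\le t(\Delta)\le Ct_\kappa.
$$

*Proof.* An affine change of the matrix reduces the problem to
$$
f(x)=\log\frac{\kappa+1-(\kappa-1)x}{2}.
$$
Its cosine expansion is
$$
f(\cos\theta)=\text{const}-2\sum_{i\ge1}\frac{e^{-\gamma i}}{i}\cos i\theta,
\qquad
\gamma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},
$$
and $c/\sqrt\kappa\le\gamma\le C/\sqrt\kappa$.

Let $g(j)=\sum_{i>j}e^{-\gamma i}/i$. Truncation gives $E_j\le2g(j)$. For a lower bound, use the de la Vallée Poussin mean that reproduces degree $j$ and has degree at most $2j$. Its operator norm is at most three, so its error is at most $4E_j$. Its multipliers lie in $[0,1]$, so its error at $\theta=0$ is at least $2g(2j)$. Thus $E_j\ge g(2j)/2$.

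Comparing these sums with integrals yields
$$
ce^{-4\gamma j}\le E_j\le Ce^{-\gamma j}\log\left(2+\frac1{\gamma(j+1)}\right).
$$
The choice $j=\lceil\sqrt\kappa\rceil-1<n$ gives $H\ge c\kappa^{1/4}$. Summation gives $S,J_t\le C\kappa^{1/4}$. The first assertion now follows from Theorem 3.5, and the upper bounds from Proposition 2.2.

Finally, put $t=t(\Delta)$ and suppose $\Delta\le cn$. Whenever Theorem 2.1 applies, it gives
$$
ne^{-8\gamma qt}\le C\Delta,\qquad n\sqrt\kappa/t\le C\Delta^2.
$$
Hence $t\ge ct_\kappa/q$. The two choices of $q$ give the remaining lower bounds. If $t$ exceeds the range allowed for the relevant choice, the corresponding bound holds trivially. ∎

## 5. Conclusion.

For a continuous filter and a symmetric matrix known only through a spectral interval and matrix-vector products, polynomial filtering with random sampling is optimal up to logarithmic factors. A fixed schedule of degrees and sample sizes suffices. Adaptivity and nonlinear processing cannot remove the product of degree and sampling cost, at any budget short of the dimension by more than a logarithmic factor.

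The bounds concern worst-case absolute error. They leave room for better methods when the entries can be inspected, or when more is known about the spectrum, such as rapid decay or a gap at the transition of the filter. It remains to close the logarithmic gaps in (2) for general $f$, and to extend the characterization to matrices whose spectrum lies in a prescribed union of intervals.
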